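\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\gfp}{\mathrm{GFP}}
\newcommand{\gnfp}{\mathrm{GNFP}}
\newcommand{\unfp}{\mathrm{UNFP}}
\newcommand{\gso}{\mathrm{GSO}}
\newcommand{\mso}{\mathrm{MSO}}
\newcommand{\GN}{\mathrm{GN}}
\newcommand{\BGN}{\mathrm{BGN}}
\newcommand{\mugf}{\mu\mathrm{GF}}
\newcommand{\Lmu}{\mathrm{L}_\mu}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\lfp}{\mathbf{lfp}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\twoexp}{\textup{\textsc{2-ExpTime}}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

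\title{A Simpler Backward Mapping\\ for Definability in $\gfp$ and $\gnfp^k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benedikt, Bourhis and Vanden Boom proved that one can decide whether a sentence
of guarded second-order logic, promised to be invariant under guarded negation
bisimulation of a given width, is expressible in guarded fixpoint logic, or in
guarded negation fixpoint logic of a given width $k$. Equivalence is over all
structures, and both the relations and the guards of the target logic may be
restricted. We give a shorter proof that treats the two targets together. We
unravel structures along homomorphisms from small patterns, and we move each
fixpoint binder of a $\mu$-calculus formula next to a modality. The translation
back from trees is then a direct structural induction. We also recover their
semantic characterization of the width-$k$ fragment, and the
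\twoexp-completeness of deciding whether a guarded negation fixpoint sentence
is expressible in guarded fixpoint logic.
\end{abstract}

\section{Introduction}

Several fixpoint logics owe their decidability to guards. Guarded fixpoint
logic ($\gfp$)~\cite{GW} requires them on quantifiers. Guarded negation
fixpoint logic ($\gnfp$)~\cite{BtCS} requires them on negations, and contains
unary negation fixpoint logic ($\unfp$)~\cite{tCS} as the case where all guards
are equalities. All three lie within guarded second-order logic ($\gso$).

When can a sentence of a larger logic be rewritten in one of these? A semantic
answer is given by invariance. Janin and Walukiewicz~\cite{JW} identified the
modal $\mu$-calculus ($\Lmu$) with the bisimulation-invariant part of monadic
second-order logic ($\mso$), and Gr\"adel, Hirsch and Otto~\cite{GHO} lifted
this to $\gfp$ and $\gso$. An algorithmic answer is the main theorem of
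Benedikt, Bourhis and Vanden Boom~\cite[Theorems 4.3 and 5.12]{BBV}. Its input
is a $\gso$ sentence that is invariant under guarded negation bisimulation of a
given width $l$, for instance any $\gnfp$ sentence. For such input,
definability over all structures is decidable, both in $\gfp$ and in each
width-$k$ fragment $\gnfp^k$. One may also prescribe which relations the
defining sentence uses, and which of them serve as guards.

We give a simpler proof of this theorem (Theorem~\ref{thm:main}). The outline
is that of~\cite{GHO,BBV}. The input is mapped forward to a $\mu$-calculus
formula, this is mapped backward into the target logic, and the result is
compared with the input. The hard step is the backward mapping for $\gnfp^k$.
A node of a tree code stands for a bag of up to $k$ elements, which need not be
guarded. A $\mu$-calculus formula can deny a fact about such a bag, and it can
recurse over sets of such bags. Neither is allowed in $\gnfp^k$. We remove each
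obstacle with one observation.
\begin{enumerate}
\item \emph{Negation.} We take a bag to be a small structure $P$ together with
a homomorphism from $P$ into the given structure that is faithful on guarded
sets. The tree records $P$, not the type of its image. So the label of a node
never carries unguarded negative information about the given structure.
\item \emph{Recursion.} The truth of a formula $\dia{e}\theta$ at a bag depends
only on the guarded tuple through which the edge $e$ leaves that bag. Every
$\mu$-calculus formula can be rewritten so that each block of fixpoint binders
stands directly before a diamond. Each fixpoint then ranges over guarded
tuples.
\end{enumerate}
These observations replace the plump unravellings, the safe fragment of $\Lmu$,
the three-stage rewriting through automata and the four-part induction
of~\cite[Section~5]{BBV}. The same argument covers $\gfp$.

Apart from elementary fixpoint identities, the proof relies on two results: the
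Janin--Walukiewicz theorem for transition systems and the decidability of
$\gfp$ satisfiability. No result of~\cite{BBV} or~\cite{GHO} is assumed. The
proof also yields the characterization of $\gnfp^k$ within $\gso$ by
invariance~\cite[Theorem 5.15]{BBV}. A supplementary argument recovers the
\twoexp-completeness of $\gfp$-definability for input in
$\gnfp$~\cite[Theorem 4.4]{BBV}.

\subsection*{Related work}
The closest work is~\cite{BBV}, from which we take the statements and the final
equivalence test. The forward mapping is the standard one of~\cite{GHO}. The
idea of adding variants of each bag, so that negative information becomes
useless, underlies the shrewd unravellings of~\cite{BtCV} and the plump
unravellings of~\cite{BBV}. Our bags achieve this by definition. They are
modelled on the bounded homomorphisms in unary and guarded negation
bisimulations~\cite{tCS,BtCS,GO}.

Our normal form for $\Lmu$ combines the usual guarded transformation
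(see~\cite{BFL}) with textbook identities~\cite{AN}. It is close to the
presentation of formulas as automata without $\varepsilon$-moves, and we claim
only its application as new. Adding a dummy guard relation is a familiar
device. The complexity bound uses treeification, which is due to B\'ar\'any,
Gottlob and Otto~\cite{BGO} and was applied to guarded negation in~\cite{BtCS}.

\subsection*{Organization}
Section~\ref{sec:prelim} fixes the logics and their bisimulations.
Section~\ref{sec:bf} contains the unravelling and the two mappings.
Section~\ref{sec:def} derives the results on definability, and
Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

Signatures are finite and relational, with positive arities. Structures may be
infinite. They are non-empty, except for the patterns of Section~\ref{sec:bf}.
We fix signatures $\sigma_g\subseteq\sigma'\subseteq\sigma$. The input is over
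$\sigma$, the target logic is over $\sigma'$, and its guards come from
$\sigma_g$. Unless stated otherwise, homomorphisms, partial isomorphisms and
induced substructures $\fA|Y$ refer to $\sigma'$.

\subsection{Guards and guarded logics}
A \emph{guard} is a $\sigma_g$-atom, an equality, or $\top$. For a guard,
$\alpha(\vec x)$ means that its variables are exactly $\vec x$. For other
formulas, $\theta(\vec x)$ means that the free first-order variables are among
$\vec x$. A set of elements is \emph{strictly guarded} if it has at most one
element or is the set of arguments of a $\sigma_g$-fact.

The \emph{atoms} are $\top$, $\bot$, equalities, $R\vec x$ for $R\in\sigma'$,
and $X\vec x$ for relation variables $X$. A \emph{guarded fixpoint} is a
formula $[\lfp_{X,\vec x}.\,\alpha(\vec x)\wedge\theta(\vec x)](\vec z)$, where
$\alpha$ is a guard and $X$ is positive in $\theta$.
\begin{itemize}
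\item $\gfp[\sigma',\sigma_g]$ is generated from atoms by Boolean connectives,
guarded fixpoints and guarded quantification
$\exists\vec y\,(\alpha(\vec x,\vec y)\wedge\theta(\vec x,\vec y))$.
\item $\gnfp[\sigma',\sigma_g]$ is generated from atoms by $\wedge$, $\vee$,
$\exists$, guarded fixpoints and guarded negation
$\alpha(\vec x)\wedge\neg\theta(\vec x)$.
\end{itemize}
We write a single signature when the two coincide.

For $k\ge1$, the logic $\gnfp^k[\sigma',\sigma_g]$ consists of the formulas of
width at most $k$ in strict normal form. Explicitly, a \emph{query over
$\vec x$} is a formula
\[
\chi(\vec x)=\bigvee_i\exists\vec y_i\bigwedge_j\psi_{ij}
\qquad\text{with }|\vec x|+|\vec y_i|\le k\text{ for all }i.
\]
Each \emph{component} $\psi_{ij}$ is an atom or has one of the forms
\[
\alpha(\vec z)\wedge\chi',\qquad \alpha(\vec z)\wedge\neg\chi',\qquad
[\lfp_{X,\vec z}.\,\alpha(\vec z)\wedge\chi'](\vec z'),
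\]
where $\chi'$ is a query over $\vec z$. Sentences are queries over the empty
tuple. Conjoining $\alpha$ to each disjunct of $\chi'$ makes the guard strict
in the sense of~\cite{BBV} and respects the bound on width; see also
Remark~\ref{rem:width}. The logic $\unfp^k[\sigma']$ is
$\gnfp^k[\sigma',\emptyset]$.

The logic $\gso[\sigma]$ extends first-order logic by quantifiers over
\emph{$\sigma$-guarded relations}. These are the relations in which each tuple
has all its entries equal or has them all within one $\sigma$-fact. The
fixpoint logics above translate effectively into $\gso$, since a least fixpoint
is the intersection of all prefixed points.

Let $\mugf$ be defined like $\gfp[\sigma]$, except that fixpoint bodies need
not contain a guard. This is the original syntax of~\cite{GW}. The
\emph{width} of a formula is the largest number of free variables in a
subformula.

\begin{thm}[Gr\"adel--Walukiewicz~\cite{GW}]\label{thm:gw}
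Satisfiability of $\mugf$ sentences is decidable. For a sentence of size $s$
whose width and arities are at most $w$, it is decidable in time exponential in
a polynomial of $s\cdot2^{\poly(w)}$.
\end{thm}

The count of automaton states behind this bound is recorded
in~\cite[Theorem 3]{BB}. We need the bound only in Section~\ref{sec:complexity}.

\subsection{Transition systems}
Our transition systems have finitely many actions $e$, an initial state, and no
propositions. Formulas of $\Lmu$ are built from $\top$, $\bot$ and variables by
Boolean connectives, $\dia e$, $[e]$, $\mu X$ and $\nu X$, with bound variables
occurring positively. Sentences are evaluated at the initial state.

The \emph{$\omega$-expansion} $T^\omega$ of a transition system $T$ is its
unfolding into a tree, with every transition repeated $\omega$ times. Its nodes
are the finite paths from the initial state in which each step carries an
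arbitrary natural number as a tag. We use the Janin--Walukiewicz theorem in the
form in which it is proved.

\begin{thm}[Janin--Walukiewicz~\cite{JW}]\label{thm:jw}
From an $\mso$ sentence $\xi$ one can compute an $\Lmu$ sentence $\theta$ such
that, for every transition system $T$, we have $T\models\theta$ iff
$T^\omega\models\xi$.
\end{thm}

\subsection{Bisimulations}
The hypothesis on the input refers to the \emph{$\GN^l[\sigma]$-game} between
two $\sigma$-structures. A position is a partial $\sigma$-homomorphism, with at
most $l$ elements in its domain, from one structure (the \emph{active} one) to
the other. Play starts at the empty map. Spoiler has three kinds of move.
\begin{itemize}
\item He may \emph{collapse} the position to a subset of its domain.
\item He may \emph{extend} the domain, and Duplicator must extend the map.
\item If the domain has at most one element or is the set of arguments of a
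$\sigma$-fact, he may \emph{switch} to the inverse map. Duplicator then loses
unless the map is a partial $\sigma$-isomorphism.
\end{itemize}
Duplicator wins if she can play forever. A sentence is
\emph{$\GN^l[\sigma]$-invariant} if it has the same truth value in any two
structures on which she wins. It is then also $\GN^m[\sigma]$-invariant for all
$m\ge l$.

From now on, the \emph{target logic} $\cL$ is $\gfp[\sigma',\sigma_g]$ or
$\gnfp^k[\sigma',\sigma_g]$. The difference between them is captured by two
definitions.
\begin{center}
\begin{tabular}{l|l|l}
 & $\gfp$ & $\gnfp^k$\\\hline
a set is \emph{admissible} if & it is strictly guarded & it has at most $k$ elements\\
an \emph{overlap} of a set $G$ is & any subset of $G$ & $G$ itself
\end{tabular}
\end{center}
An \emph{interface} is a set that is both admissible and strictly guarded.

An \emph{$\cL$-bisimulation} between $\fA$ and $\fB$ is a set $Z$ of partial
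isomorphisms from interfaces of $\fA$ onto interfaces of $\fB$. It must contain
the empty map and satisfy the following condition, as well as the symmetric
condition for $Z^{-1}$.
\begin{quote}
(Forth) If $f\in Z$, $I$ is an overlap of $\dom f$, and $Y\supseteq I$ is
admissible, then some homomorphism $g\colon\fA|Y\to\fB$ agrees with $f$ on $I$
and restricts to a member of $Z$ on each strictly guarded subset of $Y$.
\end{quote}
Taking $Y=I=\dom f$ shows that $Z$ is closed under restriction to strictly
guarded sets. For $\gfp$ this is the usual guarded bisimulation, with guards
from $\sigma_g$. For $\gnfp^k$ it describes Duplicator's winning strategies in
the block game $\BGN^k[\sigma',\sigma_g]$ of~\cite{BBV}, in which Spoiler must
collapse to a strictly guarded set after each extension or switch.

The following facts are routine. We include the proof to fit our conventions.

\begin{lem}\label{lem:inv}
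\textup{(a)} $\cL$-bisimilar structures satisfy the same $\cL$-sentences.
\textup{(b)} If $m$ bounds the size of admissible sets, then every
$\cL$-sentence is $\GN^m[\sigma]$-invariant.
\end{lem}

\begin{proof}
(a) Let $Z$ be an $\cL$-bisimulation. Say that valuations of the relation
variables in $\fA$ and $\fB$ \emph{correspond} if the entries of each of their
tuples form a strictly guarded set, and each $f\in Z$ preserves and reflects
membership. We show by induction that, under corresponding valuations,
$\fA\models\theta(\vec a)$ iff $\fB\models\theta(f\vec a)$ for $f\in Z$ and
$\vec a$ in $\dom f$. Here $\theta$ is a $\gfp$ formula, a component or a
query. For a query we require that $\vec a$ lists all of $\dom f$.

Atoms and Boolean connectives are immediate. For $\alpha\wedge\chi$ and
$\alpha\wedge\neg\chi$, the map $f$ preserves and reflects $\alpha$, and if
$\alpha$ holds we restrict $f$ to its arguments. The same step shows that the
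approximants of a guarded fixpoint correspond at every stage.

Finally, let $\vec b$ witness a guarded quantification, or a disjunct of a
query, at $\vec a$. Apply (Forth) with $I$ the entries of $\vec a$ and $Y$ the
entries of $\vec a\vec b$. For $\gfp$, the resulting $g$ is in $Z$ and the
induction hypothesis applies. For $\gnfp^k$, the homomorphism $g$ preserves
equalities and $\sigma'$-atoms. Any other component holds only at a tuple whose
entries form a strictly guarded set, and there $g$ restricts to a member of
$Z$. So $g\vec b$ is a witness at $f\vec a$. The converse is symmetric.

(b) Take Duplicator's winning positions from $\fA$ to $\fB$ whose domain is an
interface. Spoiler can switch at these, so they are partial isomorphisms with
winning inverses. (Forth) holds because he can collapse to $I$, extend to $Y$
and collapse again. So they form an $\cL$-bisimulation, and (a) applies.
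\end{proof}

A $\gnfp[\sigma]$ sentence of size at most $n$ is equivalent to one in
$\gnfp^n[\sigma]$: rename bound variables apart, and write each positive
existential part as a disjunction of existentially quantified conjunctions.
Such a sentence is therefore $\GN^n[\sigma]$-invariant.

\section{The back-and-forth construction}\label{sec:bf}

This section proves the following statement, which needs no invariance
hypothesis.

\begin{prop}\label{prop:key}
Each $\sigma$-structure $\fA$ has an $\cL$-bisimilar \emph{unravelling}
$\fU_\cL(\fA)$ with the following property. From any sentence
$\phi\in\gso[\sigma]$ one can compute a sentence $\phi^\cL\in\cL$ such that,
for all $\fA$,
\[
\fA\models\phi^\cL\quad\text{iff}\quad\fU_\cL(\fA)\models\phi.
\]
\end{prop}

\subsection{Unravelling by matches}
We need three notions.
\begin{itemize}
\item A \emph{pattern} is a $\sigma'$-structure $P$ whose universe is an
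admissible set $\{1,\dots,n\}$, with $n\ge0$.
\item A \emph{match} of $P$ in $\fA$ is a homomorphism $h\colon P\to\fA$ that
is a partial isomorphism on every interface of $P$.
\item A \emph{link} is a tuple $e=(P,G,\rho,P')$, where $P$ and $P'$ are
patterns, $G$ is an interface of $P$, and $\rho$ is a partial isomorphism from
$P$ to $P'$ whose domain is an overlap of $G$.
\end{itemize}
There are finitely many patterns and links, and they do not depend on $\fA$.

Let $T(\fA)$ be the transition system whose actions are the links and whose
states are the pairs $(P,h)$, with $h$ a match of $P$ in $\fA$. The initial
state is the empty match. For $e=(P,G,\rho,P')$ we put
\[
(P,h)\xrightarrow{\ e\ }(P',h')\quad\text{iff}\quad
h'(\rho(i))=h(i)\text{ for all }i\in\dom\rho.
\]
States with a pattern other than $P$ have no $e$-successors.

Each node $v$ of $T(\fA)^\omega$ ends in a state $(P_v,h_v)$. To form
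$\fU=\fU_\cL(\fA)$, take disjoint copies of the patterns $P_v$, with elements
$(v,i)$ and all their facts. Identify $(v,i)$ with $(w,\rho(i))$ whenever $w$
is a child of $v$ along a link with map $\rho$. The relations in
$\sigma\setminus\sigma'$ are empty. The image of $P_v$ is the \emph{bag}
$B_v$. The maps $h_v$ respect the identifications, so they combine into a
homomorphism $\pi\colon\fU\to\fA$.

\begin{lem}\label{lem:unravel}
\begin{enumerate}
\item[\textup{(a)}] The nodes whose bags contain a given element are connected,
and $\fU|B_v$ is a copy of $P_v$.
\item[\textup{(b)}] Each strictly guarded set of $\fU$ lies in a bag, and $\pi$
is a partial isomorphism on it.
\item[\textup{(c)}] \textup{(Lifting)} Let $I$ be an overlap of an interface
$G$ of $\fU$, and let $Y\supseteq\pi(I)$ be admissible in $\fA$. Then $\pi$
maps some bag containing $I$ isomorphically onto $\fA|Y$.
\item[\textup{(d)}] $\fU$ and $\fA$ are $\cL$-bisimilar.
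\end{enumerate}
\end{lem}

\begin{proof}
(a) The maps $\rho$ are injective and we glue along a tree. Hence $(v,i)$ is
identified with $(w,j)$ exactly when $i$ is carried to $j$ along the simple
path from $v$ to $w$. So $P_v$ injects into $\fU$, and a tuple lying in two
bags lies in all bags between them. It satisfies the same facts in both
patterns, since each $\rho$ is a partial isomorphism.

(b) Every element and every fact comes from some $P_v$, and $h_v$ is a match.

(c) By (b), $G$ lies in a bag $B_v$, which we identify with $P_v$. Choose a
pattern $P'$ and an isomorphism $h'\colon P'\to\fA|Y$. Then $h'$ is a match,
and $\rho=(h')^{-1}\circ h_v|_I$ is a partial isomorphism by (b). So $v$ has a
child with state $(P',h')$ along the link $(P_v,G,\rho,P')$. Take its bag.

(d) Let $Z$ consist of the restrictions of $\pi$ to interfaces. For (Forth) use
$\pi|_Y$. For the symmetric condition use the inverse of the isomorphism
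in~(c).
\end{proof}

\begin{rem}
It matters that matches need not be injective. If bags were sets of at most $k$
elements of $\fA$, with $k\ge2$, then the modal property ``the root has a child
with two elements'' would hold exactly when $|\fA|\ge2$. This is not
expressible in $\gnfp$. The plump unravelling is built from such sets, so
\cite[Lemma 5.4]{BBV}, read literally, needs the same adjustment.
\end{rem}

\subsection{Forward mapping}

\begin{lem}\label{lem:fwd}
From a sentence $\phi\in\gso[\sigma]$ one can compute an $\Lmu$ sentence
$\theta$ such that, for all $\fA$, we have $T(\fA)\models\theta$ iff
$\fU_\cL(\fA)\models\phi$.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:jw}, it suffices to express $\fU\models\phi$ in $\mso$ over
$T(\fA)^\omega$, uniformly in $\fA$. The pattern $P_v$ is empty at the root,
and elsewhere it is given by the label of the edge entering $v$.

Represent an element $x$ by the sets $C^x_i=\{v:(v,i)\text{ names }x\}$. A
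tuple of sets represents an element iff it describes a minimal non-empty set of
pairs $(v,i)$, with $i\in P_v$, that is closed under the identifications. This
is an $\mso$ condition. Equality of elements is equality of their
representations. The atom $Rx_1\dots x_r$ holds iff some pattern $P_v$ has a
fact $Ri_1\dots i_r$ with $v\in C^{x_j}_{i_j}$ for all $j$.

Replace a quantifier over an $r$-ary relation $X$ by quantifiers over sets of
nodes $X_{i_1\dots i_r}$, one for each tuple of indices. Read $Xx_1\dots x_r$
as follows: the tuple is $\sigma$-guarded (a first-order condition), and for
some $i_1,\dots,i_r$ there is a node in
$X_{i_1\dots i_r}\cap\bigcap_j C^{x_j}_{i_j}$. Each choice of sets defines a
$\sigma$-guarded relation. Every such relation arises, because every
$\sigma$-guarded tuple of $\fU$ lies in a bag.
\end{proof}

\subsection{Backward mapping}
We first move the binders. \emph{Anchored} formulas and \emph{heads} are
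defined together. An anchored formula is a Boolean combination of $\top$,
$\bot$, variables and heads. A head is a formula
\[
\eta_1X_1\dots\eta_rX_r.\,\dia e\theta
\qquad(r\ge0,\ \eta_i\in\{\mu,\nu\},\ \theta\text{ anchored}).
\]
For example, $\mu X.(\dia a\top\vee\dia bX)$ is equivalent to the anchored
formula $\dia a\top\vee\mu Y.\dia b(\dia a\top\vee Y)$.

\begin{lem}\label{lem:anchor}
Every $\Lmu$ sentence can be effectively converted to an equivalent anchored
sentence.
\end{lem}

\begin{proof}
Eliminate negation, and for the moment allow heads with $[e]$ in place of
$\dia e$. A head remains a head when we put a binder in front of it, or
substitute anchored formulas for its free variables.

We argue by induction on formulas, and only fixpoints need attention. Consider
$\mu X.\beta(X,\vec H(X))$, where $\vec H=H_1,\dots,H_n$ are heads and $\beta$
is a positive Boolean combination, possibly involving other variables. Since
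\[
\beta(X,\vec H)\equiv\beta(\bot,\vec H)\vee(X\wedge\beta(\top,\vec H)),
\]
replacing the first argument of $\beta$ by $\bot$ does not change the prefixed
points. So we may assume that the formula is $\mu X.\beta(\vec H(X))$.

The monotone maps $\vec H$ and $\beta$ are mutually inverse bijections between
the fixpoints of $\beta\circ\vec H$ and those of $\vec H\circ\beta$. Hence the
formula is equivalent to $\beta(\vec K)$, where $\vec K$ is the least solution
of the system
\[
Y_i=H_i(\beta(Y_1,\dots,Y_n))\qquad(1\le i\le n).
\]
All right-hand sides are heads. Solve the system by Beki\'c's
principle~\cite{AN}: put $\mu Y_n$ in front of the last right-hand side,
substitute the result for $Y_n$ in the other equations, solve these
recursively, and substitute back. This uses only the two operations above. So
each $K_i$ is a head, and $\beta(\vec K)$ is anchored. The case of $\nu$ is
dual.

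Finally, replace each head $\eta_1X_1\dots\eta_rX_r.[e]\theta$ by
$\neg\,\bar\eta_1X_1\dots\bar\eta_rX_r.\dia e\neg\theta[\neg\vec X/\vec X]$,
where the bar exchanges $\mu$ and $\nu$.
\end{proof}

\begin{lem}\label{lem:bwd}
From an $\Lmu$ sentence $\theta_0$ whose actions are links, one can compute a
sentence $\psi\in\cL$ such that, for all $\fA$, we have $\fA\models\psi$ iff
$T(\fA)\models\theta_0$.
\end{lem}

\begin{proof}
We may assume that $\theta_0$ is anchored and binds each variable once. Each
head has a link, namely the action of its diamond. Each variable gets the link
of the head that binds it.

For a pattern $P$ we use variables $x_i$ with $i\in P$, and write $\vec x_G$
for those indexed by $G\subseteq P$. For each interface $G$ of $P$, fix a guard
$\alpha_{P,G}(\vec x_G)$ that is true in $P$. Let $M_P$ be the conjunction of
\begin{itemize}
\item the facts of $P$ and the guards $\alpha_{P,G}$;
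\item the formulas $\alpha_{P,G}\wedge\neg\gamma$, where $\gamma$ is a
$\sigma'$-atom or equality that has its variables among $\vec x_G$ and is false
in $P$.
\end{itemize}
Then $\fA\models M_P(h)$ iff $h$ is a match of $P$.

\medskip\noindent\emph{Translation.}
We define a formula $\theta^Q(\vec x_Q)$ for each anchored subformula $\theta$
and each pattern $Q$, and a formula $H^\circ(\vec x_G)$ for each head $H$ with
link $(P,G,\rho,P')$. The map $\theta\mapsto\theta^Q$ commutes with Boolean
connectives and constants. Let the variable $X$ and the head $H$ have link
$e=(P,G,\rho,P')$, and write $\alpha=\alpha_{P,G}$. For $Q\ne P$ put
$X^Q=H^Q=\bot$. The remaining clauses are
\begin{align*}
X^P&=X\vec x_G,\qquad\qquad H^P=H^\circ,\\
(\dia e\theta)^\circ&=\exists\vec y\,\bigl(M_{P'}\wedge\theta^{P'}\bigr)[\rho],\\
(\mu X.H)^\circ&=[\lfp_{X,\vec x_G}.\,\alpha\wedge H^\circ](\vec x_G),\\
(\nu X.H)^\circ&=\alpha\wedge\neg\bigl[\lfp_{X,\vec x_G}.\,
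   \alpha\wedge\neg H^\circ[(\alpha\wedge\neg X)/X]\bigr](\vec x_G).
\end{align*}
Here $[\rho]$ renames $x_{\rho(i)}$ to $x_i$ for $i\in\dom\rho$, and renames
the other variables of $P'$ to fresh variables $\vec y$. The last clause is the
greatest fixpoint of $\alpha\wedge H^\circ$, written by complementing within
$\alpha$.

\medskip\noindent\emph{Correctness.}
Let $V$ assign to each free variable $X$, with link $(P,G,\rho,P')$, a set
$V(X)$ of tuples of $\fA$ satisfying $\alpha_{P,G}$. For such a set $S$ put
$\widehat S=\{(P,h):h(\vec x_G)\in S\}$, and let $\widehat V$ assign
$\widehat{V(X)}$ to $X$. We show by induction that, for every state $(Q,h)$,
\[
T(\fA),(Q,h),\widehat V\models\theta
\quad\text{iff}\quad
\fA,V\models\theta^Q(h).
\]
Variables and Boolean connectives are immediate. A head with link
$(P,G,\rho,P')$ is false at states with $Q\neq P$ under every valuation, since
its value is a value of its diamond. For $Q=P$, the clause for $\dia e\theta$
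restates the definition of an $e$-transition.

For a fixpoint, let $\Phi$ be the operator defined by $H$ on sets of states,
and let $F$ be the operator defined by $\alpha\wedge H^\circ$ on sets of
$\alpha$-tuples. The induction hypothesis says that
$\Phi(\widehat S)=\widehat{F(S)}$. Also, $S\mapsto\widehat S$ preserves unions
and non-empty intersections. For $\mu$, the approximants starting from
$\emptyset$ therefore correspond at all stages. For $\nu$, start from the set
of all $\alpha$-tuples. It corresponds to the set of all states with pattern
$P$. That set contains every value of $\Phi$, so the iteration from it reaches
the greatest fixpoint of $\Phi$.

At the initial state we obtain the required equivalence for
$\psi=\theta_0^{\,\emptyset}$.

\medskip\noindent\emph{Membership in $\cL$.}
All fixpoints are guarded, and their variables occur positively. For $\gfp$,
the universe of $P'$ is an interface, so $M_{P'}$ contains a guard for the
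quantifier $\exists\vec y$. Nothing more is needed.

For $\gnfp^k$, we show inductively that $H^\circ$ can be written as a query
over $\vec x_G$. The fixpoint clauses preserve this, since their negations are
guarded by $\alpha$. In the diamond clause, $\theta^{P'}$ is a Boolean
combination of queries $\chi$ over tuples $\vec x_{G'}$, for interfaces $G'$ of
$P'$. Put it in disjunctive normal form. Replace each literal $\chi$ or
$\neg\chi$ by the component $\alpha_{P',G'}\wedge\chi$ or
$\alpha_{P',G'}\wedge\neg\chi$. This is harmless, because $M_{P'}$ contains
these guards. Now distribute $M_{P'}$ and $\exists\vec y$ over the disjunction.
Polarities are unchanged, and $|\vec x_G|+|\vec y|=|P'|\le k$ because
$\dom\rho=G$. The same rewriting, with guard $\top$, applies to $\psi$ itself.
\end{proof}

Proposition~\ref{prop:key} follows from Lemmas~\ref{lem:unravel}(d),
\ref{lem:fwd} and~\ref{lem:bwd}.

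\section{Identifying $\gfp$ and $\gnfp^k$ definable sentences}\label{sec:def}

\subsection{Semantic characterization}

\begin{thm}\label{thm:char}
For a sentence $\phi\in\gso[\sigma]$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\phi$ is equivalent to a sentence of $\cL$;
\item[\textup{(ii)}] $\phi$ is invariant under $\cL$-bisimulation;
\item[\textup{(iii)}] $\phi\equiv\phi^\cL$.
\end{enumerate}
In particular, $\gnfp^k[\sigma',\sigma_g]$ has the same expressive power as the
$\BGN^k[\sigma',\sigma_g]$-invariant sentences of $\gso[\sigma']$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:inv}(a) gives (i)$\Rightarrow$(ii), Proposition~\ref{prop:key}
gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is trivial.
\end{proof}

\subsection{Decidability of definability}

\begin{thm}[{\cite[Theorems 4.3 and 5.12]{BBV}}]\label{thm:main}
Let $\cL$ be $\gfp[\sigma',\sigma_g]$ or $\gnfp^k[\sigma',\sigma_g]$, where
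$\sigma_g\subseteq\sigma'\subseteq\sigma$ and $k\ge1$. Given $\cL$, a number
$l$, and a $\GN^l[\sigma]$-invariant sentence $\phi\in\gso[\sigma]$, one can
decide whether $\phi$ is equivalent over all structures to a sentence of $\cL$,
and if so construct one.
\end{thm}

The invariance is a promise, and the algorithm does not check it. The theorem
includes the target $\unfp^k[\sigma']$ and all input in $\gnfp[\sigma]$.

It remains to test condition (iii), and Proposition~\ref{prop:key} does this
too. Given $m\ge1$, let $\sigma^+$ be $\sigma$ with a new $m$-ary symbol $D$,
and let $\cL^+=\gfp[\sigma^+]$. Let $\fA^+$ be the expansion of $\fA$ in which
$D$ holds of all $m$-tuples. We regard a $\gso[\sigma]$ sentence as a
$\gso[\sigma^+]$ sentence by explicitly restricting its second-order
quantifiers to $\sigma$-guarded relations.

\begin{lem}\label{lem:dummy}
Let $\chi\in\gso[\sigma]$ be a $\GN^m[\sigma]$-invariant sentence. Then
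$\fA\models\chi$ iff $\fA^+\models\chi^{\cL^+}$. Moreover, $\chi$ is
satisfiable iff $\chi^{\cL^+}$ is.
\end{lem}

\begin{proof}
For the first claim it suffices that Duplicator wins the $\GN^m[\sigma]$-game
between $\fA$ and the $\sigma$-reduct of $\fU=\fU_{\cL^+}(\fA^+)$. Every bag of
$\fU$ is an interface, so $\pi$ is a partial isomorphism on it. When $\fU$ is
active, Duplicator plays restrictions of $\pi$. When $\fA$ is active, she plays
inverses of restrictions of $\pi$ to subsets of bags. Collapses, and extensions
in $\fU$, clearly allow this. Switches allow it by Lemma~\ref{lem:unravel}(b).
Extensions in $\fA$ allow it by Lemma~\ref{lem:unravel}(c), since every set of
at most $m$ elements is strictly guarded in $\fA^+$.

So a model of $\chi$ gives a model of $\chi^{\cL^+}$. Conversely, if
$\fB\models\chi^{\cL^+}$, then $\fU_{\cL^+}(\fB)\models\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
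Compute $\phi^\cL$, and write $\chi=\neg(\phi\leftrightarrow\phi^\cL)$ in
$\gso[\sigma]$. Choose $m\ge l$ bounding the size of the sets admissible for
$\cL$. By Lemma~\ref{lem:inv}(b), $\chi$ is $\GN^m[\sigma]$-invariant. By
Theorem~\ref{thm:char} and Lemma~\ref{lem:dummy}, $\phi$ is $\cL$-definable iff
the $\gfp$ sentence $\chi^{\cL^+}$ is unsatisfiable. This is decidable by
Theorem~\ref{thm:gw}. If it holds, $\phi^\cL$ is a definition.
\end{proof}

\begin{rem}\label{rem:width}
We counted all variables of a guard towards the width of each disjunct beneath
it. This is the reading of strict normal form that matches the block game. One
could instead count only the variables that occur in the disjunct.
Theorem~\ref{thm:main} holds for that logic as well: allow every subset of $G$
as an overlap. The restriction on overlaps was used only for the count of
variables at the end of Lemma~\ref{lem:bwd}, where each disjunct now has just
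the $|P'|$ variables of $P'$. In Lemma~\ref{lem:inv}(a), form $I$ and $Y$ from
the variables that occur in the disjunct.
\end{rem}

\subsection{The complexity of $\gfp$-definability}\label{sec:complexity}

The proof of the main theorem is complete. We now recover the sharper bound for
input in $\gnfp$. The signatures are part of the input, with arities in unary,
and $n$ denotes the size of the input. In this subsection
$\cL=\gfp[\sigma',\sigma_g]$.

\begin{thm}[{\cite[Theorem 4.4]{BBV}}]\label{thm:complexity}
It is \twoexp-complete to decide whether a sentence of $\gnfp[\sigma]$ is
equivalent over all structures to a sentence of $\gfp[\sigma',\sigma_g]$.
\end{thm}

For such input, an equivalent of $\phi^\cL$ can be written down directly, by
replacing each conjunctive query with the union of its tree-shaped versions.

\begin{lem}\label{lem:treeify}
From a sentence $\phi\in\gnfp[\sigma]$ one can compute, in time $2^{\poly(n)}$,
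a $\mugf$ sentence $\phi^\flat\equiv\phi^\cL$ of width $O(n)$.
\end{lem}

\begin{proof}
Let $\fU=\fU_\cL(\fA)$. Call a tuple of $\fU$ \emph{local} if it lies in a bag.
Bags are interfaces, so $\pi$ is a partial isomorphism on local tuples. For a
valuation $V$ in $\fA$, let $V^*(X)$ be the set of local $\vec c$ with
$\pi\vec c\in V(X)$. We construct formulas $\theta^\flat$ such that
\begin{equation}\label{eq:flat}
\fU,V^*\models\theta(\vec c)\quad\text{iff}\quad
\fA,V\models\theta^\flat(\pi\vec c)\qquad\text{for all local }\vec c.
\end{equation}

Call atoms, guarded negations and guarded fixpoints \emph{basic}. In $\fU$ they
hold only at local tuples. Atoms over $\sigma\setminus\sigma'$ become $\bot$,
also when they are guards, and other atoms are unchanged. The translation
commutes with guarded negation and with fixpoints. These cases
of~\eqref{eq:flat} are immediate, using induction on approximants for
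fixpoints.

Any other formula is a positive existential combination of basic ones. Write it
as a disjunction of at most $2^n$ formulas
$q(\vec x)=\exists\vec y\bigwedge_{j\le p}\psi_j$, where $p\le n$, each
$\psi_j$ is basic, and each variable of $\vec y$ is free in some $\psi_j$. A
\emph{scheme} for $q$ consists of the following.
\begin{itemize}
\item A substitution $s$ that maps $\vec x$ into $\vec x$, and maps $\vec y$ to
variables of $s(\vec x)$ or to fresh variables.
\item A rooted tree with at most $2(p+1)$ nodes. Each node $u$ has a guard
$\alpha_u$ of $\cL$ in the variables $s(\vec x)$ and fresh variables. The root
guard contains $s(\vec x)$, and each variable occurs in a connected set of
nodes.
\item For each $j$, a node $u_j$ whose guard contains the free variables of
$s(\psi_j)$.
\end{itemize}
Let $\vec z_u$ be the fresh variables whose topmost occurrence is at $u$, and
put
\[
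\delta_u=\exists\vec z_u\Bigl(\alpha_u\wedge\bigwedge_{j:\,u_j=u}s(\psi_j^\flat)
\wedge\bigwedge_{u'\text{ child of }u}\delta_{u'}\Bigr).
\]
By connectedness, this quantifier is guarded. Let $q^\flat$ be the disjunction,
over all schemes up to renaming, of
$\bigwedge_i x_i=s(x_i)\wedge\delta_{\mathrm{root}}$. We
verify~\eqref{eq:flat} for $q$.

Suppose that the formula of some scheme holds at $\pi\vec c$. Its equalities
hold at $\vec c$, since $\pi$ is injective there. Start from a bag containing
$\vec c$ and go down the scheme. At each node $u$, use
Lemma~\ref{lem:unravel}(c) to lift the values of the variables of $\alpha_u$
into a bag, keeping the lifts already chosen. Each $s(\psi_j)$ receives a local
tuple, so it holds in $\fU$ by induction. Hence $\fU\models q(\vec c)$.

Conversely, suppose that $\fU\models q(\vec c)$, and fix witnesses. Choose a
node whose bag contains $\vec c$, and for each $j$ a node whose bag contains
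the tuple satisfying $\psi_j$. Re-root $T(\fA)^\omega$ at the first node, and
close the chosen set under least common ancestors. Under the ancestor order
this gives a tree with at most $2(p+1)$ nodes, in which each element still
occurs in a connected set of bags. Name the elements of these bags by distinct
variables, naming each entry of $\vec c$ by some $x_i$ with that value. Let
$\alpha_u$ be a guard satisfied by exactly the elements of the bag at $u$, and
let $s$ send each variable to the name of its value. This is a scheme. By
induction, $\pi$ supplies witnesses for its formula at $\pi\vec c$.

A scheme has a description of length $\poly(n)$ and uses each $\psi_j^\flat$
once. Each of the at most $n$ levels of nesting therefore multiplies the size
by at most $2^{\poly(n)}$. The width is $O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
\emph{Upper bound.} The input $\phi$ is $\GN^n[\sigma]$-invariant. Define
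$\cL^+$ with $m=n$. We claim that $\phi$ is $\cL$-definable iff
$\phi^\cL\equiv\phi^{\cL^+}$. If $\phi$ is $\cL$-definable, then it is also
$\cL^+$-definable, and both sentences are equivalent to $\phi$ by
Theorem~\ref{thm:char}. Conversely, if they are equivalent, then
Lemma~\ref{lem:dummy} gives
\[
\fA\models\phi\iff\fA^+\models\phi^{\cL^+}\iff\fA^+\models\phi^\cL
\iff\fA\models\phi^\cL.
\]
By Lemma~\ref{lem:treeify}, applied to $\cL$ and to $\cL^+$, both sentences
have $\mugf$ equivalents of exponential size and linear width.
Theorem~\ref{thm:gw} decides their equivalence in doubly exponential time.

\emph{Lower bound.} As in~\cite{BBV}, we reduce from unsatisfiability, which is
\twoexp-hard for $\gnfp$~\cite{BtCS}. Given $\chi\in\gnfp$, take a new binary
symbol $E$, allow all relations in the target and as guards, and put
\[
\phi=\chi\wedge\exists xyz\,(Exy\wedge Eyz\wedge Ezx).
\]
If $\chi$ is unsatisfiable, then $\phi\equiv\bot$ is definable.

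Otherwise take three disjoint copies of a model of $\chi$. Their union
satisfies $\chi$, because the restrictions of the folding map to interfaces
form a $\gnfp^k$-bisimulation for every $k$. Add one $E$-triangle with a vertex
in each copy, obtaining $\fA\models\phi$. Suppose that $\fU_\cL(\fA)$ had an
$E$-triangle. It would lie in a single bag, since pairwise intersecting
subtrees of a tree have a common node. The image of that bag would be a
strictly guarded set of $\fA$ meeting all three copies, and there is no such
set. So $\fU_\cL(\fA)\not\models\phi$, and $\phi$ is not definable by
Theorem~\ref{thm:char}.
\end{proof}

\section{Conclusions}\label{sec:conc}

For $\gfp$ and for each $\gnfp^k$, every $\gso$ property of the unravelling by
matches is effectively a property of the original structure in the target
logic. This one fact gives the semantic characterization. Applied twice, it
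reduces definability for $\GN^l$-invariant input to $\gfp$ satisfiability.

We have not revisited the interpolation theorems of~\cite{BBV}. Our argument
gives no elementary bound for $\gnfp^k$-definability. Since it needs finitely
many patterns and produces infinite unravellings, it also does not address
definability in $\gnfp$ without a bound on width, or definability over finite
structures.

\end{document}
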